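\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\Sp}{\mathbb S}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\inte}{int}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title{A fractional descent method with dimension-free complexity for vector optimization on variable ordered spaces without a common cone}
\author{Claude}
\date{Autonomous unpublished manuscript}
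\maketitle

\begin{abstract}\noindent
The convergence theory of gradient methods on variable ordered spaces assumes that one pointed cone contains all the ordering cones. This amounts to asking that the order agree with a linear utility. In this paper, the linear utility is replaced by an arbitrary convex preference, which is unknown and is never evaluated. Each ordering cone is only required to lie within the angle $\arccos\theta$ of the normal to that preference. A descent method which averages its past iterates with power-law weights is presented. For an $L$-Lipschitz order on a convex set of radius $R$, it is shown to stop at an exact minimal point after at most $1+(10^4LR/\theta^3)^{9/\theta}$ convex subproblems, in every dimension. Conversely, every deterministic algorithm needs $(LR)^{\pi/\arcsin\theta-o(1)}$ evaluations of the order. The problem is therefore of polynomial complexity for each $\theta>0$, and the optimal degree is of order $1/\theta$. Nonsmooth convex objectives are covered. For smooth problems, the margin $\theta$ can be dropped, and the optimal degree for $\varepsilon$-stationarity is then of order $1/\varepsilon$. Finally, the minimal point found is nondominated in a neighborhood of explicit size, whereas global nondomination is shown to require exponentially many evaluations.
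\end{abstract}

\section{Introduction}

In a vector optimization problem with a variable order, each outcome $y$ carries its own cone $K(y)$ of directions of deterioration. The model goes back to Yu \cite{Yu} and is used in medical imaging, portfolio selection and consumer theory; see \cite{Ebook}. Such cones arise when a decision maker cannot write down a utility function but can name, at each outcome, some trade-offs that would certainly make it worse. The resulting relation need not be transitive. The task is to find a feasible outcome that cannot be improved according to its own cone.

Several algorithms are available, among them scalarization procedures \cite{Enum}, a steepest descent method \cite{BB14} and a Newton-like method \cite{BBP}. Our starting point is the inexact projected gradient method of Bello-Cruz and Bouza Allende \cite{BB}, which treats constrained problems. Their convergence theorems assume that
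\begin{equation}\label{common}
\text{all the ordering cones lie in one closed, convex and pointed cone }\mathcal K.
\end{equation}
Under \eqref{common}, a single linear function increases along all the cones, and minimizing it over the feasible outcomes already gives a solution. Thus the assumption leaves out the problems in which the variation of the order is the real difficulty. It fails even for the order in the last test problem of \cite{BB}; see Example \ref{ex}. It is natural to ask whether solutions can still be computed efficiently when the preference behind the cones is merely convex.

The known results on convex preferences do not answer this question. If the exact normal to the level set is available, normalized subgradient steps of length $h$ on a set of radius $R$ give a dimension-free bound of order $(R/h)^2$; see \cite{Nes}, and \cite{SX} for a recent treatment in terms of preferences, with lower bounds. An ellipsoid method is also known for variational inequalities under the Minty condition \cite{AFSZ}. These arguments use a half-space containing a solution. A narrow cone $K(y)$ provides no such half-space, since it locates the normal only up to a fixed angle, possibly close to $\pi/2$. Errors of this size are allowed in the analysis of gradient methods with relative noise \cite{dKGT,Gan}, but there the bounds depend on the condition number of a smooth, strongly convex function. A preference comes with no such number.

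In this work we answer the question. We assume that $K$ is $L$-Lipschitz and that $K(y)$ lies within the angle $\arccos\theta$ of the normal at $y$ to some unknown convex preference, about which nothing else is assumed. We give a method that finds an exact minimal point with at most
\[
1+\left(10^4LR/\theta^3\right)^{9/\theta}
\]
evaluations of $K$, whatever the dimension (Theorem \ref{main}). We also prove that no deterministic algorithm achieves an exponent smaller than $\pi/\arcsin\theta\ge 2/\theta$ (Theorem \ref{lower}). So the exponent of the method is optimal up to a factor of at most $9/2$. To our knowledge, neither a polynomial bound nor a lower bound of this kind was known for this class.

The method takes each step from an average of all earlier iterates, with the Gr\"unwald--Letnikov weights of a fractional derivative. Fractional time derivatives have been used in gradient descent before; see, for instance, \cite{HR}. Their role here is different: the derivative of order $\gamma$ has phase at most $\pi\gamma/2$ at all frequencies, and this leaves room for a large angular error. The proof uses no Lyapunov function. It rests on an estimate of Hilbert transform type, in the spirit of the margin bounds for threshold functions in \cite{FSSS}. The lower bound combines the resisting oracle technique \cite{NY} with the weighted trigonometric systems of Babenko \cite{Bab} and Helson and Szeg\H{o} \cite{HS}.

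The paper is arranged as follows. Section 2 states the problem and the assumptions. The method is described in Section 3 and analyzed in Section 4. Section 5 treats smooth problems whose order depends on the decision variable, without any angular margin. Section 6 contains the examples which give the lower bounds. Some final remarks close the paper.

\section{Preliminaries}

Norms are Euclidean, $\BB(y,r)$ is the closed ball with center $y$ and radius $r$, and $\Sp$ is the unit sphere. The dual of a cone $K$ is $K^*:=\{w:\la w,d\ra\ge0\ \text{for all } d\in K\}$.

Let $A\subseteq\RR^m$ be nonempty, closed and convex. Let $K\colon A\rightrightarrows\RR^m$ be a map whose values are closed, convex and pointed cones with nonempty interior. We consider the problem
\begin{equation}\label{P}
K-\min\ y,\qquad y\in A.
\end{equation}
Problems with an objective function are treated in Corollary \ref{nonsmooth} and in Section 5. A point $y^*\in A$ is \emph{minimal} if $y^*-y\notin K(y^*)\setminus\{0\}$ for all $y\in A$. It is \emph{weakly minimal} if $y^*-y\notin\inte K(y^*)$ for all $y\in A$. A point $y\in A$ \emph{dominates} $y^*$ if $y^*-y\in K(y)\setminus\{0\}$, and $y^*$ is \emph{nondominated} if there is no such $y$.

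An algorithm knows $A$ and the constants in the assumptions below. It learns about the order only through \emph{evaluations}: it chooses $y\in A$ and receives the whole cone $K(y)$.

We use only the following property of a convex preference.

\begin{definition}\label{field}
A map $\nu\colon S\to\Sp$, where $S\subseteq\RR^m$, is a normal field if every nonempty finite set $S'\subseteq S$ contains a point $y$ such that $\la\nu(y),y'-y\ra\le0$ for all $y'\in S'$.
\end{definition}

One should think of $y$ as the worst point of $S'$. An equivalent requirement is that there be no cycle $y_1,\dots,y_{p+1}=y_1$ with $\la\nu(y_i),y_{i+1}-y_i\ra>0$ for all $i$. This is cyclic quasimonotonicity \cite{DH}, a consistency axiom of revealed preference theory; see \cite{DP}. The map $\nu$ need not be continuous.

Our assumptions involve constants $L>0$ and $\theta\in(0,1]$.

\medskip
\noindent{\bf (A1)} $\dist(d,K(y'))\le L\|y-y'\|\,\|d\|$ for all $y,y'\in A$ and $d\in K(y)$.

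\smallskip
\noindent{\bf (A2)} There is a normal field $\nu$ on $A$ such that $\la\nu(y),d\ra\ge\theta\|d\|$ for all $y\in A$ and $d\in K(y)$.
\medskip

The field $\nu$ is not available to the algorithm.

\begin{proposition}\label{basic}
The following statements hold.
\begin{itemize}
\item[\bf(i)] If $G(y):=K^*(y)\cap\Sp$ is $L$-Lipschitz in the Hausdorff distance, then {\rm(A1)} holds.
\item[\bf(ii)] Condition \eqref{common} holds if and only if {\rm(A2)} holds with a constant $\nu$ and some $\theta>0$.
\item[\bf(iii)] If $u$ is differentiable and quasiconvex on a convex set, then $\nabla u/\|\nabla u\|$ is a normal field on the subset where $\nabla u\ne0$.
\end{itemize}
\end{proposition}

\begin{proof}
{\bf (i):} Use the formula $\dist(d,K(y'))=\max\{0,\max_{w\in G(y')}\la w,-d\ra\}$.

\noindent{\bf (ii):} Under \eqref{common}, the cone $\mathcal K^*$ has nonempty interior, so it contains a ball $\BB(\omega,\theta)$ with $\omega\in\Sp$. This means that $\la\omega,d\ra\ge\theta\|d\|$ on $\mathcal K$, and a constant map is a normal field. Conversely, the cone $\{d:\la\omega,d\ra\ge\theta\|d\|\}$ is closed, convex and pointed.

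\noindent{\bf (iii):} Let $y$ maximize $u$ on $S'$. For $y'\in S'$ we have $u\le u(y)$ on the segment $[y,y']$, and hence $\la\nabla u(y),y'-y\ra\le0$.
\end{proof}

\begin{example}\label{ex}
Example 6.3 of \cite{BB}, taken from \cite{Ebook}, uses the cones
\[
K(y)=\Big\{d\in\RR^2:\|d\|\le \frac{2\la y,d\ra}{\min\{y_1,y_2\}}\Big\}.
\]
The points $(1,1/2)$ and $(1/2,1)$ are feasible in that example, and their cones contain $(1,-1)$ and $(-1,1)$, respectively. Hence \eqref{common} fails. On the other hand, (A2) holds on every compact convex subset of the open positive quadrant, with $\nu(y)=y/\|y\|$.
\end{example}

We will often use that $d\mapsto\la w,d\ra-\theta\|d\|$ is $2$-Lipschitz when $w\in\Sp$ and $\theta\in[0,1]$. In particular, if this function is nonnegative on a set $K$, then
\begin{equation}\label{perturb}
\la w,d\ra\ge\theta\|d\|-2\dist(d,K)\qquad\text{for all } d.
\end{equation}

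We end the section with some facts on binomial coefficients. Write
\[
(1-\zeta)^{-\alpha}=\sum_{k\ge0}b^{(\alpha)}_k\zeta^k,\qquad b^{(\alpha)}_k=\prod_{j=1}^k\Big(1+\frac{\alpha-1}{j}\Big).
\]
The convolution of $b^{(\alpha)}$ and $b^{(\alpha')}$ is $b^{(\alpha+\alpha')}$. For $\alpha\in[0,1]$ the sequence $b^{(\alpha)}$ is nonincreasing, and the inequality $1-s/j\le(1+1/j)^{-s}$, valid for $s\ge0$, gives
\begin{equation}\label{binom}
0\le b^{(\alpha)}_k\le(k+1)^{\alpha-1}.
\end{equation}
Given $\gamma\in(0,1)$, put
\[
\tau_k:=b_k^{(1-\gamma)},\qquad g_k:=b_k^{(\gamma)},\qquad \Gamma_k:=\sum_{0\le j<k}g_j,\qquad c_k:=\tau_{k-1}-\tau_k=\frac{\gamma\tau_{k-1}}{k}\quad(k\ge1).
\]
The weights $c_k$ are positive and decreasing. They satisfy $\sum_{j>k}c_j=\tau_k$, with $\tau_0=1$, and
\begin{equation}\label{symbol}
1-\sum_{k\ge1}c_k\zeta^k=(1-\zeta)^\gamma\qquad(|\zeta|\le1).
\end{equation}
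Moreover, for $k\ge1$,
\begin{equation}\label{ident}
g_k=\frac{\gamma\Gamma_k}{k},\qquad \Gamma_k\tau_k\le\Gamma_{k+1}\tau_k\le1,\qquad \sum_{j=1}^kjc_j=\frac{\gamma k\tau_k}{1-\gamma}.
\end{equation}
The first two relations follow from $\Gamma_{k+1}=b_k^{(1+\gamma)}=\prod_{j\le k}(1+\gamma/j)$ and $\tau_k=\prod_{j\le k}(1-\gamma/j)$. The third is obtained by summing $j\tau_j-(j-1)\tau_{j-1}=(1-\gamma)\tau_{j-1}$.

\section{The Fractional Descent Method}

Given points $y^0,\dots,y^{k-1}$, define their fractional average
\begin{equation}\label{avg}
\bar y^k:=\sum_{j=1}^{k-1}c_j\,y^{k-j}+\tau_{k-1}\,y^0 .
\end{equation}
It is a convex combination of these points. The method evaluates the order at $\bar y^k$, enlarges the cone slightly, and tries to take a step of length $h$ which is an improvement for the enlarged cone.

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
{\bf F}ractional {\bf D}escent Method ({\bf FD Method}). Set $\gamma:=\theta/9$ and $h:=\theta^2/(400L)$.

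\medskip
{\bf Initialization:} Take $y^0\in A$.

\medskip
{\bf Iterative step} ($k=1,2,\dots$){\bf:} Compute $\bar y^k$ by \eqref{avg} and evaluate $K(\bar y^k)$. Choose any $w^k\in\Sp$ such that $\la w^k,d\ra\ge\theta\|d\|$ for all $d\in K(\bar y^k)$, and put
\[
K_k:=\Big\{d\in\RR^m:\dist(d,K(\bar y^k))\le\frac{\theta}{100}\la w^k,d\ra\Big\}.
\]
Let $y^k$ be a solution of
\begin{equation}\label{sub}
\min\big\{\la w^k,y\ra:\ y\in A,\ \ \bar y^k-y\in K_k,\ \ \|y-\bar y^k\|\le h\big\}.
\end{equation}
If $\|y^k-\bar y^k\|<h$, stop and return $y^k$.
\end{minipage}}\end{center}

A vector $w^k$ exists by (A2), and choosing one requires only the cone $K(\bar y^k)$. For a circular cone one can take the axis. In general $w^k$ is far from $\nu(\bar y^k)$. Since the distance to a convex cone is sublinear, $K_k$ is a closed convex cone. Thus \eqref{sub} is a convex program whose feasible set is compact and contains $\bar y^k$, and the method is well defined.

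\begin{lemma}\label{local}
Let $y\in A$ with $\|y-\bar y^k\|\le2h$. Then $K(y)\subseteq K_k$, and every $d\in K_k$ satisfies
\[
\la w^k,d\ra\ge0.98\,\theta\|d\|\qquad\text{and}\qquad\la\nu(y),d\ra\ge0.97\,\theta\|d\|.
\]
\end{lemma}

\begin{proof}
Let $d\in K(y)$. By (A1), $\dist(d,K(\bar y^k))\le\theta^2\|d\|/200$. Then \eqref{perturb} gives $\la w^k,d\ra\ge\theta\|d\|/2$, and these two inequalities show that $d\in K_k$.

Now let $d\in K_k$. Then $\dist(d,K(\bar y^k))\le\theta\|d\|/100$, and the first inequality follows from \eqref{perturb}. The projection of $d$ onto $K(\bar y^k)$ has norm at most $\|d\|$. Applying (A1) to this projection, we get
\[
\dist(d,K(y))\le\Big(\frac{\theta}{100}+\frac{\theta^2}{200}\Big)\|d\|\le0.015\,\theta\|d\|.
\]
The second inequality follows from (A2) and \eqref{perturb}.
\end{proof}

\begin{proposition}\label{stop}
If {\bf FD Method} stops at iteration $k$, then $y^k$ is a minimal point of problem \eqref{P}, and no point of $A\cap\BB(y^k,h)$ dominates it.
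\end{proposition}

\begin{proof}
The last constraint in \eqref{sub} is inactive at $y^k$. By convexity, $y^k$ minimizes $\la w^k,\cdot\ra$ on $A\cap(\bar y^k-K_k)$. Suppose that $y\in A$ and $y^k-y\in K_k\setminus\{0\}$. Then $\bar y^k-y\in K_k$, and $\la w^k,y\ra<\la w^k,y^k\ra$ by Lemma \ref{local}, a contradiction. Both claims follow, because $K_k$ contains $K(y^k)$ and all the cones $K(y)$ with $y\in A\cap\BB(y^k,h)$.
\end{proof}

\section{Convergence Analysis of FD Method}

It remains to show that the method stops. We prove that, as long as it does not, its iterates move away from $y^0$ at a polynomial rate. This part of the argument involves no cones.

Fix $\gamma\in(0,1/9]$, $h,\sigma>0$ and $N\ge1$. We call $y^0,\dots,y^N$ an \emph{$(h,\sigma)$-run} if there is a normal field $\nu$ on $\{y^1,\dots,y^N\}$ such that
\begin{equation}\label{run}
\|\bar y^k-y^k\|\le h\qquad\text{and}\qquad\la\nu(y^k),\bar y^k-y^k\ra\ge\sigma h,\qquad k=1,\dots,N.
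\end{equation}
Consider such a run. After a translation, $y^0=0$. Set $y^t:=0$ for all integers $t<0$ and $t>N$, and define, for $t\in\mathbb Z$,
\[
d^t:=y^t-\sum_{j\ge1}c_jy^{t-j},\qquad T^t:=\sum_{j\ge1}c_j\,(y^{t-j}-y^{t+j}).
\]
Then $d^t=0$ for $t\le0$, and $d^t=y^t-\bar y^t$ for $1\le t\le N$. The vector $T^t$ is the difference between the averaged past and the averaged future. We will bound it from above and from below. Put
\begin{equation}\label{rho}
\Delta:=\max_{k}\|y^k\|,\qquad\rho:=\Delta\Big(\frac1N\sum_{i=0}^{N-1}\tau_i^2\Big)^{1/2}\le\frac{\Delta N^{-\gamma}}{\sqrt{1-2\gamma}},
\end{equation}
where the inequality comes from \eqref{binom}.

\begin{lemma}\label{upperT}
The following estimates hold.
\begin{itemize}
\item[\bf(i)] $\|y^t-y^{t-k}\|\le2h\Gamma_k$ for all $t\le N$ and $k\ge0$.
\item[\bf(ii)] $\sum_{t=1}^N\|T^t\|\le\pi\gamma N(h+\rho)$.
\end{itemize}
\end{lemma}

\begin{proof}
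{\bf (i):} By \eqref{symbol}, $y^t=\sum_{j\ge0}g_jd^{t-j}$. Hence
\[
y^t-y^{t-k}=\sum_{0\le j<k}g_jd^{t-j}-\sum_{j\ge0}(g_j-g_{j+k})d^{t-k-j}.
\]
In each sum the coefficients are nonnegative and add up to at most $\Gamma_k$, and the vectors have norm at most $h$.

\noindent{\bf (ii):} The sequence $(y^t)$ has finite support. The sequences $(d^t)$ and $(T^t)$ are obtained from it by convolution, with Fourier multipliers $(1-\zeta)^\gamma$ and $-2i\operatorname{Im}(1-\zeta)^\gamma$, where $|\zeta|=1$. Since $\operatorname{Re}(1-\zeta)\ge0$, the argument of $(1-\zeta)^\gamma$ is at most $\pi\gamma/2$ in absolute value. So the second multiplier is at most $\pi\gamma$ times the first in modulus. By Parseval's identity,
\[
\sum_{t\in\mathbb Z}\|T^t\|^2\le\pi^2\gamma^2\sum_{t\in\mathbb Z}\|d^t\|^2 .
\]
For $i\ge0$ we have $\|d^{N+1+i}\|\le\Delta(\tau_i-\tau_{i+N})$. Therefore
\[
\sum_{t>N}\|d^t\|^2\le\Delta^2\sum_{i\ge0}(\tau_i^2-\tau_{i+N}^2)=N\rho^2 .
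\]
Thus $\sum_t\|d^t\|^2\le N(h^2+\rho^2)$, and the Cauchy--Schwarz inequality gives the claim.
\end{proof}

If every iterate were better than the previous one, \eqref{run} would give $\|T^t\|\ge\sigma h$ up to a boundary term, and we could conclude at once. However, averaging destroys monotonicity, and the ranking of the iterates is unknown. The next lemma overcomes this difficulty. It shows that the normal at a single bad iterate gives a lower bound on the whole block of better iterates before it.

\begin{lemma}\label{block}
Let $0\le q<r\le N$, and suppose that $\la\nu(y^r),y^s-y^r\ra\le0$ for $q<s\le N$. Then
\[
\sum_{t=q+1}^r\|T^t\|\ \ge\ (r-q)\,h\Big(\sigma-2\gamma\,\frac{2+\gamma}{1-\gamma}\Big)-\Delta\sum_{t=q+1}^r\tau_{N-t}.
\]
\end{lemma}

\begin{proof}
Put $I:=\{q+1,\dots,r\}$, $p:=r-q-1$ and $f(s):=\la\nu(y^r),y^s-y^r\ra$ for $s\in\mathbb Z$. The function $f$ is bounded, $f(s)\le0$ for $q<s\le N$, and $f(s)\le\Delta$ for $s>N$. By Lemma \ref{upperT}(i),
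\begin{equation}\label{holder}
f(r-k)\ge-2h\Gamma_k\qquad(k\ge0).
\end{equation}
Condition \eqref{run} at the index $r$ reads $\sum_{k\ge1}c_kf(r-k)\ge\sigma h$. The terms with $k\le p$ are nonpositive, so
\begin{equation}\label{far}
\sum_{k>p}c_kf(r-k)\ge\sigma h .
\end{equation}
Collecting the coefficients of $f(s)$, we get
\[
\sum_{t\in I}\|T^t\|\ge\sum_{t\in I}\sum_{j\ge1}c_j\big(f(t-j)-f(t+j)\big)=S_-+S_0+S_+,
\]
where
\[
S_-:=\sum_{k>p}\Big(\sum_{i=0}^pc_{k-i}\Big)f(r-k),\qquad
S_0:=\sum_{s\in I}(\tau_{s-q-1}-\tau_{r-s})f(s),\qquad
S_+:=-\sum_{s>r}\sum_{t\in I}c_{s-t}f(s).
\]
The bounds on $f$ give $S_+\ge-\Delta\sum_{t\in I}\tau_{N-t}$. If $p=0$, then $S_0=0$ and \eqref{far} finishes the proof. Let $p\ge1$.

For $k\ge p$ define
\[
E_k:=\sum_{i=0}^p(\tau_{k-i}-\tau_k)=\sum_{j=k-p+1}^k(j-k+p)\,c_j .
\]
In the last sum $j-k+p\le jp/k$. The sequence $jc_j=\gamma\tau_{j-1}$ is decreasing, so the last $p$ of its first $k$ terms carry at most the fraction $p/k$ of their total. By \eqref{ident},
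\[
E_k\le\frac{p^2}{k^2}\sum_{j=1}^kjc_j=\frac{\gamma}{1-\gamma}\,\frac{p^2\tau_k}{k}.
\]
Using \eqref{ident} again, we obtain
\begin{equation}\label{errors}
\Gamma_{p+1}E_p\le\frac{\gamma p}{1-\gamma},\qquad
\sum_{k>p}g_kE_k\le\frac{\gamma^2p^2}{1-\gamma}\sum_{k>p}\frac1{k^2}\le\frac{\gamma^2p}{1-\gamma}.
\end{equation}

For $s\in I$ we have $\tau_{r-s}\ge\tau_p$, $\tau_{s-q-1}\ge\tau_p$ and $-2h\Gamma_{p+1}\le f(s)\le0$. Hence
\[
S_0\ge\sum_{s\in I}(\tau_{s-q-1}-\tau_p)f(s)\ge-2h\Gamma_{p+1}E_p .
\]
For $k>p$ we have $\sum_{i=0}^pc_{k-i}=(p+1)c_k+(E_{k-1}-E_k)$, and $E_{k-1}-E_k\ge0$ because $(c_j)$ is decreasing. Also, $E_k\to0$. From \eqref{holder}, \eqref{far} and summation by parts,
\begin{align*}
S_-&\ge(p+1)\sigma h-2h\sum_{k>p}(E_{k-1}-E_k)\Gamma_k\\
&=(p+1)\sigma h-2h\Big(\Gamma_{p+1}E_p+\sum_{k>p}g_kE_k\Big).
\end{align*}
The result follows by adding the three estimates and using \eqref{errors}.
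\end{proof}

\begin{theorem}\label{growth}
Let $\gamma\in(0,1/9]$. In any dimension, every $(h,\sigma)$-run $y^0,\dots,y^N$ satisfies
\[
\max_{k\le N}\|y^k-y^0\|\ge\tfrac12(\sigma-8\gamma)\,h\,N^\gamma .
\]
\end{theorem}

\begin{proof}
Let $r_0:=0$. As long as $r_i<N$, apply Definition \ref{field} to the set $\{y^s:r_i<s\le N\}$, and let $r_{i+1}\in(r_i,N]$ be an index of the point it provides. The blocks $(r_i,r_{i+1}]$ partition $\{1,\dots,N\}$, and Lemma \ref{block} applies to each of them. We add the resulting inequalities and use $\Delta\sum_{i<N}\tau_i\le N\rho$. Together with Lemma \ref{upperT}(ii), this gives
\[
Nh\Big(\sigma-2\gamma\frac{2+\gamma}{1-\gamma}\Big)-N\rho\le\sum_{t=1}^N\|T^t\|\le\pi\gamma N(h+\rho).
\]
For $\gamma\le1/9$ we have $\pi+2(2+\gamma)/(1-\gamma)\le\pi+19/4<8$ and $(1+\pi\gamma)/\sqrt{1-2\gamma}<2$. By \eqref{rho}, we conclude that $(\sigma-8\gamma)h\le2\Delta N^{-\gamma}$.
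\end{proof}

\begin{remark}
The memory is essential in Theorem \ref{growth}. Take orthonormal vectors $e_1,e_2,\dots$ and $\lambda\in(0,1)$, and put $y^k:=\sum_{j\ge0}\lambda^je_{k+j+1}$ and $\nu(y^k):=e_k$. This is a normal field, since $\la e_k,y^s-y^k\ra=0$ for $s\ge k$. Moreover, $y^{k-1}-y^k=e_k-(1-\lambda)y^k$. So \eqref{run} holds with $y^{k-1}$ in place of $\bar y^k$, with $h=\sqrt{2/(1+\lambda)}$ and $\sigma=1/h$. Here $\sigma$ is arbitrarily close to $1$, and yet the sequence is bounded. Each finite part of it lies in a finite-dimensional space.
\end{remark}

We now prove the main result.

\begin{theorem}\label{main}
Suppose that {\rm(A1)} and {\rm(A2)} hold and that $A\subseteq\BB(y^0,R)$. Then {\bf FD Method} stops after at most
\begin{equation}\label{bound}
1+\Big(\frac{10^4LR}{\theta^3}\Big)^{9/\theta}
\end{equation}
iterations. It returns a minimal point of problem \eqref{P}, which is not dominated by any feasible point within distance $\theta^2/(400L)$. The same is true if $\BB(y^0,R)$ only contains the set
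\[
A_0:=\{y\in A:\la\nu(y^0),y-y^0\ra\le0\}.
\]
\end{theorem}

\begin{proof}
Suppose that the method does not stop at the iterations $1,\dots,N$. For these $k$, the vector $\bar y^k-y^k$ lies in $K_k$ and has norm $h$. By Lemma \ref{local}, $y^0,\dots,y^N$ is an $(h,\sigma)$-run with $\sigma=0.97\,\theta$.

Apply Definition \ref{field} to $\{y^0,\dots,y^N\}$. The point it provides cannot be $y^k$ with $k\ge1$, because $\bar y^k$ lies in the convex hull of this set and $\la\nu(y^k),\bar y^k-y^k\ra>0$. So it is $y^0$, and all the iterates lie in $A_0$. Since $\sigma-8\gamma\ge0.08\,\theta$, Theorem \ref{growth} gives
\[
N^{\theta/9}\le\frac{25R}{\theta h}=\frac{10^4LR}{\theta^3}.
\]
This proves \eqref{bound}. The remaining claims are Proposition \ref{stop}.
\end{proof}

\begin{remark}
The optimality of $y^k$ in \eqref{sub} was used only at the last iteration. At all other iterations, any feasible point of \eqref{sub} at distance $h$ from $\bar y^k$ may be accepted.
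\end{remark}

The theorem applies to convex objectives, smooth or not, when the order depends on the image as in \cite[Section 5]{BB}.

\begin{corollary}\label{nonsmooth}
Let $C\subset\RR^n$ be nonempty, compact and convex. Let $F\colon C\to\RR^m$ be continuous and convex with respect to a closed convex cone $K^0$. Suppose that {\rm(A1)} and {\rm(A2)} hold on $A:=F(C)+K^0$ and that $K^0\subseteq K(y)$ for all $y\in A$. Then {\bf FD Method}, started at $y^0\in F(C)$, stops within the bound \eqref{bound} with $R=2\diam F(C)/\theta$. It returns a point $F(x^*)$, with $x^*\in C$, such that
\[
F(x)-F(x^*)\notin-K(F(x^*))\setminus\{0\}\qquad\text{for all }x\in C.
\]
\end{corollary}

\begin{proof}
The set $A$ is closed and convex. If $F(x)+d\in A_0$ with $d\in K^0$, then
\[
\theta\|d\|\le\la\nu(y^0),d\ra\le\la\nu(y^0),y^0-F(x)\ra\le\diam F(C).
\]
Hence $A_0\subseteq\BB(y^0,R)$ and Theorem \ref{main} applies. Write the output as $y^*=F(x^*)+d$ with $d\in K^0\subseteq K(y^*)$. Its minimality forces $d=0$ and gives the last claim.
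\end{proof}

\section{Orders Depending on the Decision Variable}

We turn to the main model of \cite{BB},
\begin{equation}\label{P2}
K-\min\ F(x),\qquad x\in C,
\end{equation}
in which the cone $K(x)\subset\RR^m$ depends on $x$. No angular margin will be assumed. The set $C\subset\RR^n$ is closed and convex, and $x^0\in C\subseteq\BB(x^0,R)$. The Jacobian $J_F$ is $L_J$-Lipschitz and has norm at most $M$ on $C$. The dual cone $K^*(x)$ is generated by a compact set $G(x)\subseteq\Sp$, and $G$ is $L_G$-Lipschitz in the Hausdorff distance. As in \cite{BB}, put
\[
\phi(x,v):=\max_{w\in G(x)}\la w,J_F(x)v\ra .
\]
A vector $v$ is a \emph{descent direction} at $x$ if $\phi(x,v)<0$. The point $x$ is \emph{stationary} if $C-x$ contains no descent direction. The function $\phi(x,\cdot)$ is $M$-Lipschitz, and with $L:=\max\{1,ML_G+L_J\}$ we have
\begin{equation}\label{philip}
|\phi(x,v)-\phi(x',v)|\le L\|x-x'\|\,\|v\| .
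\end{equation}

The \emph{projected gradient direction} $v(x)$ minimizes $\phi(x,v)+\|v\|^2/2$ over $v\in C-x$. The optimal value is nonpositive. For $\delta\in[0,1)$, a vector $v\in C-x$ is a \emph{$\delta$-approximate direction} if its value is at most $1-\delta$ times the optimal one. We replace (A2) by the following assumption.

\medskip
\noindent{\bf (A3)} On the set of points of $C$ that have a descent direction in $\RR^n$, there is a normal field $\nu$ such that $\phi(x,v)<0$ implies $\la\nu(x),v\ra\le0$.
\medskip

By Proposition \ref{basic}(iii), this holds if some differentiable quasiconvex function has a negative derivative along every descent direction. In particular, it holds when $F$ is $K$-convex in the sense of \cite{BB} and \eqref{common} is satisfied. In that case $\la\omega,F\ra$ is such a function for every $\omega\in\mathcal K^*\setminus\{0\}$.

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
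{\bf F}ractional {\bf P}rojected {\bf G}radient Method ({\bf FPG Method}). Given $\delta\in[0,1)$ and $\varepsilon\in(0,M]$, set $\gamma:=\varepsilon/(18M)$ and $h:=\varepsilon/(100L)$.

\medskip
{\bf Initialization:} Take $x^0\in C$.

\medskip
{\bf Iterative step} ($k=1,2,\dots$){\bf:} Compute $\bar x^k$ as in \eqref{avg}, and a $\delta$-approximate direction $v^k$ at $\bar x^k$. If $\|v^k\|\le\varepsilon$, stop and return $\bar x^k$. Otherwise set $x^k:=\bar x^k+hv^k/\|v^k\|$.
\end{minipage}}\end{center}

\begin{theorem}\label{smooth}
Under {\rm(A3)}, {\bf FPG Method} stops after at most
\[
1+\Big(\frac{5000\,LMR}{\varepsilon^2}\Big)^{18M/\varepsilon}
\]
iterations. For fixed $\delta$, all accumulation points of the outputs as $\varepsilon\to0$ are stationary points of problem \eqref{P2}.
\end{theorem}

\begin{proof}
Suppose that the method does not stop at the iterations $1,\dots,N$, and let $k\le N$. The point $x^k$ lies in $C$ because $h\le\|v^k\|$. Put $d:=x^k-\bar x^k$. Since $\phi(\bar x^k,v^k)\le-\|v^k\|^2/2$, we have $\phi(\bar x^k,d)\le-\varepsilon h/2$. Then \eqref{philip} gives $\phi(x^k,d)\le-0.49\,\varepsilon h$. In particular, $\nu(x^k)$ is defined.

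Let $\sigma:=0.49\,\varepsilon/M$. For $0\le s<\sigma h$, the vector $d+s\nu(x^k)$ is still a descent direction at $x^k$. By (A3), $\la\nu(x^k),d\ra+s\le0$. So $x^0,\dots,x^N$ is an $(h,\sigma)$-run, and $\sigma-8\gamma\ge0.04\,\varepsilon/M$. Theorem \ref{growth} gives $N^\gamma\le50MR/(\varepsilon h)=5000LMR/\varepsilon^2$.

At the output $\bar x$, the value of $v^k$ is at least $-M\varepsilon$. Hence, for all $x\in C$ and $s\in(0,1]$,
\[
s\,\phi(\bar x,x-\bar x)+\frac{s^2}{2}\|x-\bar x\|^2\ge-\frac{M\varepsilon}{1-\delta}.
\]
Pass to an accumulation point $x^*$, divide by $s$ and let $s\to0$. This gives $\phi(x^*,x-x^*)\ge0$.
\end{proof}

If $F$ is $K$-convex and the map $K$ is closed, these accumulation points are weakly efficient \cite[Proposition 2.3]{BB}. Corollary \ref{lowereps} below shows that an exponent of order $1/\varepsilon$ cannot be avoided.

\section{Worst-Case Examples}

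All the examples in this section use circular cones of a fixed aperture.

\begin{lemma}\label{circ}
Let $\theta,\eta>0$, let $\nu$ be a normal field on $A$, and let $\hat q\colon A\to\Sp$ be $L$-Lipschitz with $\la\nu,\hat q\ra\ge\theta+2\eta$. Then $K(y):=\RR_+\BB(\hat q(y),\eta)$ satisfies {\rm(A1)} and {\rm(A2)}. Moreover, the map
\[
G(y):=K^*(y)\cap\Sp=\{w\in\Sp:\la w,\hat q(y)\ra\ge\eta\}
\]
is $L$-Lipschitz.
\end{lemma}

\begin{proof}
The function $\la\nu(y),\cdot\ra-\theta\|\cdot\|$ is $2$-Lipschitz and is at least $2\eta$ at $\hat q(y)$. This gives (A2). A plane rotation taking $\hat q(y)$ to $\hat q(y')$ maps $G(y)$ onto $G(y')$ and moves each unit vector by at most $\|\hat q(y)-\hat q(y')\|$. So $G$ is $L$-Lipschitz, and (A1) follows from Proposition \ref{basic}(i).
\end{proof}

Fix $0<\theta<\vartheta\le1$ and an integer $N\ge1$, and put
\[
H:=\frac{\arcsin\vartheta}{\pi},\qquad\beta:=\frac12-H,\qquad\eta:=\frac{\vartheta-\theta}{4},\qquad\mu:=\frac{\eta\vartheta^2}{3},\qquad R_0:=\frac{2N^H}{H\mu}.
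\]
Note that $\vartheta/\pi\le H\le1/2$. We work in $\RR^{3N}$, with standard basis $(e_i)$, and take $A:=\BB(0,R_0)$. Define the subspaces
\[
V_0:=\spn\{e_{N+2},\dots,e_{3N}\},\qquad V_t:=V_0\oplus\spn\{e_1,\dots,e_t\}\quad(1\le t\le N+1),
\]
and $V_t:=\RR^{3N}$ for larger $t$. Let $P_t$ be the orthogonal projection onto $V_t$. We will build an order whose evaluation on $V_t$ reveals only a vector of $V_{t+1}$, and which has no solution in $V_{N-1}$. Put
\[
a_t:=\sum_{i=t}^{N+1}b^{(\beta)}_{i-t}\,e_i\quad(1\le t\le N+1),\qquad W_t:=\spn\{a_1,\dots,a_t\},\qquad z:=\frac{2}{\sqrt H}\sum_{i=1}^Nb^{(1-\beta)}_{N-i}\,e_i .
\]
Part (ii) of the next lemma is the classical bound on the angle between past and future for a power weight \cite{Bab,HS}. We include its proof.

\begin{lemma}\label{chain}
The following statements hold for $1\le t\le N$.
\begin{itemize}
\item[\bf(i)] $\|a_t\|\le1/\sqrt H$, $\ \la a_t,z\ra=2/\sqrt H$, and $\|z\|+1\le\mu R_0$.
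\item[\bf(ii)] $\|P_tw\|\ge\vartheta\|w\|$ for all $w\in W_t$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf (i):} By \eqref{binom}, $\|a_t\|^2\le\sum_{k\ge1}k^{-1-2H}\le1+1/(2H)\le1/H$. The equality holds because the convolution of $b^{(\beta)}$ and $b^{(1-\beta)}$ is identically $1$. Finally, $\|z\|^2\le\frac4H\sum_{k=1}^Nk^{2H-1}\le2N^{2H}/H^2$, so that $\|z\|+1\le(\sqrt2+\frac12)N^H/H\le\mu R_0$.

\noindent{\bf (ii):} Let $w=\sum_{s=1}^t\lambda_sa_s\ne0$ and $p(\zeta):=\sum_{s=1}^t\lambda_s\zeta^s$. Since $\beta<1/2$, the functions
\[
\varphi:=(1-\zeta)^{-\beta}p\qquad\text{and}\qquad\psi:=(1-\bar\zeta)^{-\beta}p
\]
belong to $L^2$ of the unit circle, and $|\varphi|=|\psi|$. The argument of $\varphi\bar\psi=(1-\zeta)^{-2\beta}|p|^2$ is at most $\pi\beta$ in absolute value, and $\cos\pi\beta=\vartheta$. Hence $\operatorname{Re}\la\varphi,\psi\ra\ge\vartheta\|\varphi\|^2$.

The Fourier coefficients of $\psi$ vanish at indices greater than $t$. Those of $\varphi$ vanish at indices less than $1$, and at the indices $1,\dots,N+1$ they are the coordinates of $w$. Therefore $|\la\varphi,\psi\ra|\le\|P_tw\|\,\|\psi\|$, and $\|P_tw\|\ge\vartheta\|\varphi\|\ge\vartheta\|w\|$.
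\end{proof}

The hidden preference asks that the equations $\la a_t,y-z\ra=0$ be approximately satisfied, with priority to the earlier ones. Let $f_1,\dots,f_{N+1}$ be the Gram--Schmidt orthonormalization of $a_1,\dots,a_{N+1}$. For $y\in A$ define $\xi=\xi(y)\in\RR^{N+1}$ by
\[
\xi_i:=\la f_i,y-z\ra\quad(i\le N),\qquad\xi_{N+1}:=\la f_{N+1},y\ra+R_0+1\ge1 .
\]
Let $j=j(y)$ be the first index with $\xi_1^2+\dots+\xi_j^2\ge1$. Let $n=n(y)$ be the unique unit vector of the form $(\xi_1,\dots,\xi_{j-1},\lambda\xi_j,0,\dots,0)$ with $\lambda\in(0,1]$. We set $\nu(y):=\sum_in_if_i$.

\begin{lemma}\label{hidden}
The following statements hold.
\begin{itemize}
\item[\bf(i)] The map $\nu$ is a normal field on $A$.
\item[\bf(ii)] There is a $(4/\mu)$-Lipschitz map $\tilde\nu\colon A\to\BB(0,1)$ such that $\|\tilde\nu-\nu\|\le\mu$ on $A$.
\item[\bf(iii)] If $y\in A$, $t\le N-1$ and $\dist(y,V_t)\le1$, then $\nu(y)\in W_{t+1}$ and $\la\nu(y),y-z\ra\ge1$.
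\end{itemize}
\end{lemma}

\begin{proof}
{\bf (i):} The vector $\xi-n$ is the projection of $\xi$ onto the closed convex set
\[
Z(y):=\{\chi\in\RR^{N+1}:\chi_1=\dots=\chi_{j-1}=0,\ |\chi_j|\le(1-\lambda)|\xi_j|\}.
\]
These sets are totally ordered by inclusion. Suppose that $Z(y')\subseteq Z(y)$, and write $\xi'=\xi(y')$ and $n'=n(y')$. Then $\la n,(\xi'-n')-(\xi-n)\ra\le0$, that is,
\begin{equation}\label{round}
\la\nu(y),y'-y\ra\le\la n,n'\ra-1=-\tfrac12\|\nu(y)-\nu(y')\|^2 .
\end{equation}
In a finite set, a point with the largest $Z(y)$ therefore meets the requirement of Definition \ref{field}.

\noindent{\bf (ii):} By \eqref{round}, $\|\nu(y)-\nu(y')\|^2\le2\|y-y'\|$ on $A$. So $\nu$ is $(4/\mu)$-Lipschitz on a maximal $(\mu^2/8)$-separated subset of $A$. By Kirszbraun's theorem \cite{Kir}, a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. Let $\tilde\nu$ be such an extension, followed by the projection onto $\BB(0,1)$. Comparison with the nearest point of the separated set gives $\|\tilde\nu-\nu\|\le\mu/2+\mu/2$.

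\noindent{\bf (iii):} Since $a_{t+1}\perp V_t$, Lemma \ref{chain}(i) gives
\[
|\la a_{t+1},y-z\ra|\ge2/\sqrt H-\|a_{t+1}\|\ge\|a_{t+1}\|.
\]
Thus the projection of $y-z$ onto $W_{t+1}$ has norm at least $1$, which means that $j(y)\le t+1\le N$. Hence $\nu(y)\in W_{t+1}$ and $\la\nu(y),y-z\ra=\la n,\xi\ra\ge\|n\|^2=1$.
\end{proof}

The axis of the ordering cone is obtained by removing from the normal the coordinates that have not yet been reached. For $s\in(0,1)$ let $t(y,s):=\min\{t\ge0:\dist(y,V_t)\le s\}$, and define
\[
P(y):=\int_0^1P_{t(y,s)+1}\,ds,\qquad q(y):=P(y)\tilde\nu(y)+\frac{2\mu}{R_0}\,y,\qquad K(y):=\RR_+\BB(\hat q(y),\eta),
\]
where $\hat q:=q/\|q\|$.

\begin{proposition}\label{instance}
The following statements hold.
\begin{itemize}
\item[\bf(i)] $\|q\|\ge3\vartheta^2/4$ on $A$, and the hypotheses of Lemma \ref{circ} hold with the constant $L_0:=20/(\eta\vartheta^4)$.
\item[\bf(ii)] If $y\in A\cap V_t$, then $q(y)\in V_{t+1}$.
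\item[\bf(iii)] If $y\in A\cap V_{N-1}$, then $y-q(y)\in A$. In particular, $y$ is not weakly minimal.
\end{itemize}
\end{proposition}

\begin{proof}
{\bf (i):} We have $\|P_{t(y,s)+1}\nu(y)\|\ge\vartheta$ for all $s\in(0,1)$. Indeed, if $t(y,s)\le N-1$ this follows from Lemmas \ref{hidden}(iii) and \ref{chain}(ii), and otherwise the projection is the identity. So $q_0:=P(y)\nu(y)$ satisfies
\[
\la\nu(y),q_0\ra=\int_0^1\|P_{t(y,s)+1}\nu(y)\|^2\,ds\ge\max\{\vartheta\|q_0\|,\vartheta^2\}.
\]
In particular, $\|q_0\|\ge\vartheta^2$ and $\|q(y)-q_0\|\le3\mu\le\eta\|q_0\|$. It follows that $\|q(y)\|\ge3\vartheta^2/4$ and
\[
\la\nu(y),q(y)\ra-(\theta+2\eta)\|q(y)\|\ge(\vartheta-\theta-2\eta)\|q_0\|-2\eta\|q_0\|=0 .
\]

The matrix $P(y)$ is diagonal. It is the identity on $V_1$, and for $2\le i\le N+1$ it multiplies $e_i$ by $\min\{1,\dist(y,V_{i-2})\}$. So $P$ is $1$-Lipschitz in the operator norm, and $q$ has Lipschitz constant at most $1+4/\mu+2\mu/R_0\le5/\mu$. Normalization is $(1/r)$-Lipschitz on the vectors of norm at least $r$. Hence $\hat q$ has Lipschitz constant at most $20/(3\mu\vartheta^2)=L_0$.

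\noindent{\bf (ii):} In this case $t(y,s)\le t$ for all $s$.

\noindent{\bf (iii):} By the definition of $t(y,s)$, we have $\|P(y)y-y\|\le1$. Lemma \ref{hidden} then gives
\[
\la P(y)\tilde\nu(y),y\ra\ge\la\nu(y),y\ra-1-\mu R_0\ge-\|z\|-\mu R_0 .
\]
Since $\|q(y)\|^2\le(1+2\mu)^2\le2$, we obtain from Lemma \ref{chain}(i) that
\[
\|y-q(y)\|^2\le\Big(1-\frac{4\mu}{R_0}\Big)\|y\|^2+2\|z\|+2\mu R_0+2\le R_0^2-2(\mu R_0-\|z\|-1)\le R_0^2 .
\]
The last claim follows because $q(y)\in\inte K(y)$.
\end{proof}

\begin{theorem}\label{lower}
Let $0<\theta<\vartheta\le1$ and $L,R>0$, and suppose that
\[
N:=\Big\lfloor\big(10^{-4}(\vartheta-\theta)^2\vartheta^7LR\big)^{\pi/\arcsin\vartheta}\Big\rfloor\ge1 .
\]
For every deterministic algorithm that makes fewer than $N$ evaluations, there is an order on $\BB(0,R)\subset\RR^{3N}$, satisfying {\rm(A1)} and {\rm(A2)}, for which its output is not weakly minimal.
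\end{theorem}

\begin{proof}
Since $H\ge\vartheta/\pi$, the choice of $N$ gives
\[
L_0R_0=\frac{1920\,N^H}{H(\vartheta-\theta)^2\vartheta^6}\le LR .
\]
A dilation preserves $\theta$ and the product of the radius and the Lipschitz constant. So we may assume that $R=R_0$ and $L\ge L_0$. For each orthogonal map $O$, the order $K^O(y):=O^{-1}K(Oy)$ satisfies (A1) and (A2). The cone $K^O(y)$ is determined by the single vector $O^{-1}q(Oy)$.

We construct $O$ while the algorithm runs, and we count the output as one more query. Suppose that, before query number $k\le N$, the map $O$ is a linear isometry from a subspace $X$ onto a subspace $Y\subseteq V_{k-1}$ of dimension at most $2k-2$. For $k=1$, take $X=Y=\{0\}$. Let $y$ be the query.

As $\dim V_0=2N-1>\dim Y$, there is a unit vector in $V_0\cap Y^\perp$. If $y\notin X$, extend $O$ by sending the normalized component of $y$ orthogonal to $X$ to this vector. Now $Oy\in V_{k-1}$, and so $q(Oy)\in V_k$ by Proposition \ref{instance}(ii). If necessary, extend the isometry by one more dimension, so that $q(Oy)$ is adjoined to its range. Answer with the cone determined by $O^{-1}q(Oy)$. The induction hypothesis now holds for $k+1$.

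At the end, extend $O$ to an orthogonal map of $\RR^{3N}$. All the answers agree with $K^O$, and the output $y^*$ satisfies $Oy^*\in V_{N-1}$. By Proposition \ref{instance}(iii), it is not weakly minimal for $K^O$.
\end{proof}

Let $Q(\theta,\Lambda)$ be the least number of evaluations with which a deterministic algorithm finds a minimal point of every problem \eqref{P}, in every dimension, that satisfies (A1), (A2), $y^0\in A\subseteq\BB(y^0,R)$ and $LR\le\Lambda$.

\begin{corollary}\label{exponent}
For every $\theta\in(0,1)$,
\[
\frac2\theta\le\frac{\pi}{\arcsin\theta}\le\liminf_{\Lambda\to\infty}\frac{\log Q(\theta,\Lambda)}{\log\Lambda}\le\limsup_{\Lambda\to\infty}\frac{\log Q(\theta,\Lambda)}{\log\Lambda}\le\frac9\theta .
\]
\end{corollary}

\begin{proof}
Combine Theorems \ref{main} and \ref{lower}, and let $\vartheta$ decrease to $\theta$.
\end{proof}

\begin{corollary}\label{lowereps}
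Let $0<\varepsilon\le1/16$ and $R\ge\varepsilon^{-9}$. Consider the problems \eqref{P2} that satisfy {\rm(A3)}, with $F(x)=x$, $C=\BB(0,R)$ and $L=M=1$. In sufficiently high dimension, a deterministic algorithm needs at least $\lfloor(\varepsilon^9R)^{1/(8\varepsilon)}\rfloor$ evaluations, in the worst case, to find $x\in C$ with $\|v(x)\|\le\varepsilon$.
\end{corollary}

\begin{proof}
Use the orders in the proof of Theorem \ref{lower} with $\theta=8\varepsilon$, $\vartheta=16\varepsilon$ and $L=1$; additional coordinates can be put in $V_0$. Then $\eta=2\varepsilon$, and $N$ is at least the stated number. By Lemma \ref{circ}, $G$ is $1$-Lipschitz. Assumption (A3) follows from (A2), since every descent direction at $x$ lies in $-K(x)$.

Let $x$ be the output after fewer than $N$ evaluations, and let $\hat q$ be the axis of its cone. The dilation factor is $R/R_0\ge L_0\ge4/(3\vartheta^2)$. So $x-\eta\hat q\in C$, by Proposition \ref{instance}(i) and (iii). Since $\eta\hat q$ lies in the convex hull of $G(x)$, we have $\phi(x,v)\ge\eta\la\hat q,v\ra$ for all $v$, with equality at $v=-\eta\hat q$. Hence $v(x)=-\eta\hat q$, which has norm $2\varepsilon$.
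\end{proof}

Bello-Cruz and Bouza Allende also ask how convergence to nondominated points could be guaranteed \cite[Section 7]{BB}. Theorem \ref{main} gives nondomination within an explicit radius. The last example shows that evaluations of $K$ cannot give global nondomination efficiently, even when an unknown common cone exists. A similar obstruction is known for Minty variational inequalities \cite{AFSZ}.

\begin{proposition}\label{nondom}
There is $c>0$ such that, for all $m\ge4$, a deterministic algorithm needs at least $2^{cm}$ evaluations, in the worst case, to find a nondominated point of $A=\BB(0,1)\subset\RR^m$. This holds for orders satisfying {\rm(A1)} and {\rm(A2)} with $L=10$, $\theta=1/10$ and a constant $\nu$.
\end{proposition}

\begin{proof}
Answer every query with $\RR_+\BB(e_1,1/10)$, and let $y^*$ be the output. By the usual volume bound, the unit sphere of $\{e_1,y^*\}^\perp$ contains at least $2^{cm}$ points at mutual distance at least $1$. If there were fewer queries, one of these points, say $a$, is at distance at least $1/2$ from all of them. Put
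\[
\lambda(y):=\max\{0,1-2\|y-a\|\},\qquad q(y):=(1-\lambda(y))e_1+\lambda(y)(y^*-a),\qquad\nu:=\frac{e_1-2a}{\sqrt5}.
\]
Then $1/\sqrt5\le\la\nu,q\ra\le\|q\|\le\sqrt2$, and $q$ is $2\sqrt5$-Lipschitz. So $\hat q:=q/\|q\|$ is $10$-Lipschitz and $\la\nu,\hat q\ra\ge3/10$. Lemma \ref{circ} with $\eta=1/10$ gives an admissible order that agrees with all the answers. Since $y^*-a\in\inte K(a)$, the point $a$ dominates $y^*$.
\end{proof}

\section{Final Remarks}

A common ordering cone is not needed to solve convex problems with a variable order. It is enough that the cones agree with some convex preference, which may remain unknown. Exact minimal points are then found with a number of evaluations that is polynomial in $LR$ and independent of the dimension, and the degree of the polynomial is necessarily of order $1/\theta$.

These are worst-case bounds on evaluations and convex subproblems. The constants have not been optimized, and we make no claim about practical speed. The results concern the new methods, and do not decide whether the sequence generated by the original method of \cite{BB} converges.

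The exact exponent in Corollary \ref{exponent} remains open. The lower bound $\pi/\arcsin\theta$ is a natural candidate, since it tends to the classical value $2$ for exact normals as $\theta\to1$. It would also be of interest to extend the lower bounds to randomized algorithms, and to find a version of {\bf FD Method} which adapts to the local margin and stores only a few averages.

\end{document}
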